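# Conservative Safety Claims from Operational Testing: A Direct Proof of the Worst-Case Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

**Context**: Conservative Bayesian Inference (CBI) finds the least posterior confidence in a safety claim that is compatible with partial prior knowledge. Zhao, Salako, Strigini, Robu and Flynn found this worst case for a constant failure rate, and for a rate that changes between two versions or environments.

**Objective**: We seek proofs of both theorems that an assessor can check in a few lines.

**Method**: We bound the two parts of the posterior odds directly, for an arbitrary prior. We then exhibit priors that approach both bounds together.

**Results**: Each theorem follows from two inequalities and an example. No reduction to discrete priors, optimisation over probability masses or fixed-point argument is needed. We also correct the first theorem at one boundary value.

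**Conclusion**: The worst-case formulae follow from the shape of the likelihood and the union bound. Each doubt that the assessor admits adds one term to the odds against the claim.

## 1. Introduction

Road testing alone can rarely show that an autonomous vehicle (AV) is as safe as required. Bayesian inference lets other evidence contribute, but asks for a complete prior distribution, which is hard to justify. CBI [3] asks for only a few prior probabilities, and reports the worst conclusion among the priors that agree with them.

Zhao et al. [1] base their study of AVs on two such worst cases. Their Theorem 1, first published in [2], treats a constant failure rate and allows failures in testing. Their Theorem 2 transfers failure-free experience to a new version or environment. A safety case that uses either theorem depends on its proof, so that proof should be easy to audit.

The proofs in [1] replace an arbitrary prior by a discrete one, and then optimise the positions and masses of its atoms. For Theorem 2 this takes seven regions and a linear-fractional programme. The recent general method of Salako and Muhammad [4] also starts with a reduction to discrete priors, and continues with a fixed-point characterisation.

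The contributions of this paper are:

*1)* A direct proof of Theorem 1. It uses the classical device of bounding the two parts of the odds separately [7, 8, 9], and needs none of the surrounding theory.

*2)* An almost equally short proof of Theorem 2, whose two beliefs concern overlapping events. The key observation is that the claim can be false only if one of the beliefs is false. This replaces both the seven regions and the optimisation.

*3)* An account of the boundary cases, and of the weaker assumptions under which the same proofs work.

Section 2 sets up the posterior odds. Sections 3 and 4 state the theorems, and Section 5 treats the boundary cases. Sections 6 and 7 discuss earlier work and conclude. The complete proofs are in Appendices A and B, and rely on no cited result.

## 2. Operational evidence & posterior odds

As in [1], failures in successive miles are Bernoulli trials with an unknown failure probability. Let $L$ be the likelihood of the test results, and $C$ a claim about the unknown parameters. With expectations taken under the prior, put

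$$N=\mathbb E[L\,\mathbf 1_C],\qquad D=\mathbb E[L\,\mathbf 1_{\text{not }C}].$$

The posterior confidence in $C$ is $N/(N+D)$. We call a prior *feasible* if it satisfies the assessor's constraints and has $N+D>0$, so that the posterior exists.

If $N\geqslant a>0$ and $D\leqslant b$, then

$$\Pr(C\mid\text{data})=\frac{1}{1+D/N}\geqslant\frac{a}{a+b}.\tag{1}$$

To show that $a/(a+b)$ is the infimum, it therefore suffices to prove these two bounds for every feasible prior, and to exhibit feasible priors with $N=a$ and $D\to b$.

We say that a discrete prior *gives the infimum* if feasible priors with the same masses, and with atoms tending to its atoms, have confidence tending to the infimum. Section 5 relates this to the usage in [1].

We write $\delta_z$ for a unit mass at $z$. The best conceivable failure rate $p_l$ and the engineering goal $\epsilon$ satisfy $0<p_l<\epsilon<1$.

## 3. CBI for a constant event rate

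### 3.1 The worst case, with failures allowed

Let $X\in[0,1]$ be the probability of failure per mile. The prior knowledge is

$$\Pr(X\leqslant\epsilon)=\theta,\qquad \Pr(X\geqslant p_l)=1.\tag{2}$$

After $k$ failures in $n$ miles, the likelihood is $L(x)=x^k(1-x)^{n-k}$. We take $0^0=1$, and read $k/n$ as $0$ when $n=0$.

**Theorem 1** ([1, Theorem 1]). *Let $0<\theta\leqslant1$ and $p_l\leqslant p<1$. If $p\geqslant\epsilon$, let $x_1$ be whichever of $p_l,\epsilon$ has the smaller likelihood (either, in a tie), and let $x_3=\max\{p,k/n\}$. If $p<\epsilon$, let $x_1=\epsilon$ and $x_3=1$. Under (2), the infimum of $\Pr(X\leqslant p\mid\text{data})$ is*

$$\frac{\theta L(x_1)}{\theta L(x_1)+(1-\theta)L(x_3)}\,\mathbf 1_{p\geqslant\epsilon},\tag{3}$$

*and the two-point prior $\theta\delta_{x_1}+(1-\theta)\delta_{x_3}$ gives it.*

Appendix A contains the proof. For $p>\epsilon$, the definitions of $x_1$ and $x_3$ cover all five cases listed in [1].

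### 3.2 A numerical example

Take $k=0$, $\theta=0.9$, $\epsilon=1.09\times10^{-10}$ and $p=1.09\times10^{-8}$. Confidence of 95% means odds of at most $1/19$ against the claim. By (3), this requires

$$\frac19\left(\frac{1-p}{1-\epsilon}\right)^n\leqslant\frac1{19}.$$

So about 69 million miles are needed, as reported in [1].

## 4. CBI for an event rate that changes

Now let $X$ and $Y$ be the failure probabilities of versions, or environments, A and B. In addition to (2), the assessor believes

$$\Pr(Y\leqslant X)=\phi,\qquad\Pr(Y\geqslant p_l)=1.\tag{4}$$

After $n_A$ and $n_B$ failure-free miles, the likelihood is $L(x,y)=(1-x)^{n_A}(1-y)^{n_B}$.

**Theorem 2** ([1, Theorem 2]). *Let $\theta,\phi\in[0,1]$ and $\epsilon\leqslant p_B<1$, and put $m=\theta+\phi-1$. If $m>0$, then under (2) and (4) the infimum of $\Pr(Y\leqslant p_B\mid\text{data})$ is*

$$\frac{mL(\epsilon,\epsilon)}{mL(\epsilon,\epsilon)+(1-\theta)L(p_B,p_B)+(1-\phi)L(p_l,p_B)},\tag{5}$$

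*and it is given by the three-point prior*

$$m\,\delta_{(\epsilon,\epsilon)}+(1-\theta)\,\delta_{(p_B,p_B)}+(1-\phi)\,\delta_{(p_l,p_B)}.$$

*If $m\leqslant0$, the infimum is $0$, and a prior with at most three atoms attains it.*

Appendix B contains the proof, which explains each term of (5). The first is the support guaranteed by the two beliefs holding together. The second is the cost of the doubt that A met its goal. The third is the cost of the doubt that B is no worse than A.

For example, keep the values of Section 3.2, with $p_B=p$, $p_l=10^{-15}$, $\phi=0.99$ and $n_A=69$ million. Then (5) reaches 95% at about $n_B=19$ million, again matching [1].

**Remark.** The proofs use less than the theorems assume.

- Both infima are unchanged if "$=\theta$" and "$=\phi$" are weakened to "$\geqslant\theta$" and "$\geqslant\phi$". The bounds on $N$ and $D$ still hold, and the exhibited priors stay feasible.
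- Theorem 2 holds for every continuous likelihood that is positive on $[0,1)^2$ and non-increasing in each argument.

## 5. Potential pitfalls at the boundaries

*a) An infimum need not be a minimum.* An atom exactly at the claimed bound satisfies the claim, so the proofs approach that point from above. When the claimed bound exceeds $\epsilon$, the limiting priors in both theorems are themselves feasible. Substitution shows that (3) and (5) are their posterior probabilities of the strict claims $X<p$ and $Y<p_B$. This is the sense in which the appendices of [1] use these priors.

*b) The case $p=\epsilon$.* The indicator printed in [1, Theorem 1] is $\mathbf 1_{p>\epsilon}$, which makes the infimum zero at $p=\epsilon$. That value is conservative but not exact. For instance, when $k=0$ and $p=\epsilon$, the infimum (3) equals $\theta$. The related theorems in [5] already have the non-strict indicator.

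*c) Parameters equal to 1.* The problem statement in [1] also allows $p=1$ or $\epsilon=1$. If $p=1$, every feasible prior gives confidence 1. If $p<\epsilon=1$, then (2) forces $\theta=1$, and a unit mass in $(p,1)$ gives confidence 0.

## 6. Related work

CBI was introduced by Bishop et al. [3]. Both theorems above, including their worst-case priors, are due to Zhao et al. [1, 2]. Later results cover more general claims of improvement [6] and distinct types of failure [5]. The table lists the steps in [1] that we avoid. The only property of $L$ that we compute is its shape, which [1] uses too.

| Step | Theorem 1 in [1] | Theorem 2 in [1] | This paper |
|---|---|---|---|
| Reduction to discrete priors | Mean value theorem on three intervals, carried out twice | Mean value theorem on seven regions | None |
| Optimisation of masses | Differentiation of two rational functions | Elimination of three constraints, then signs of four partial derivatives | None |

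Salako and Muhammad [4], extending Moreno and Cano [10], treat general ratios of expectations, including problems with overlapping constraints. Their scope is much wider than ours. Applied to Theorem 2, their method needs a finite-support reduction and still leaves a finite optimisation to solve.

Bounding $N$ and $D$ separately is an old idea. It underlies the lower conditional probability formula found in Dempster [7], and the posterior bounds of Wasserman [8] and of Wasserman and Kadane [9]. Appendix A is an elementary instance of that idea, with an explicit example in place of a general sharpness theorem. We claim no novelty for the device.

The sharpness criterion of [9] does not cover Theorem 2. It requires the upper prior probability $\overline P$ to be 2-alternating:

$$\overline P(U\cup V)+\overline P(U\cap V)\leqslant\overline P(U)+\overline P(V).$$

Take $U=\{X>\epsilon\}$ and $V=\{Y>X\}$, with $\theta,\phi<1$ and $m>0$. Their probabilities are fixed. Some feasible priors make them disjoint, while others give their intersection positive probability, so the inequality fails. Appendix B instead checks directly that one family of priors approaches both bounds.

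The lower bound $\theta+\phi-1$ for the probability of an intersection is the Boole–Fréchet inequality. See Hailperin [11] for sharp bounds of this kind.

## 7. Conclusions & future work

Both CBI theorems of [1] follow from two questions. How much likelihood is guaranteed when all the beliefs are true? How much can the opposite of the claim gain from each belief that is false? The answers bound the posterior odds for every prior, and also show where the worst-case prior must put its mass.

Such bounds are conservative in any model. They are exact only when the same priors approach both, as happens here. It would be useful to know which other CBI models have this property, particularly those with correlated failures.

## Appendix A. Proof of Theorem 1

**Problem**: Find the infimum of the posterior confidence in $X\leqslant p$, under (2).

**Solution**: Expression (3), with the two-point prior of Theorem 1.

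*Proof.* If $p<\epsilon$, the prior $\theta\delta_\epsilon+(1-\theta)\delta_1$ satisfies (2) and has $N=0<D$. So the infimum is $0$.

Let $p\geqslant\epsilon$. On $(0,1)$ we have $(\log L)'(x)=(k-nx)/(x(1-x))$, so $L$ is non-decreasing up to $k/n$ and non-increasing afterwards. Hence $x_1$ minimises $L$ on $[p_l,\epsilon]$, and $x_3$ maximises $L$ on $[p,1]$.

Take any feasible prior. The event $p_l\leqslant X\leqslant\epsilon$ has probability $\theta$ and implies the claim. The event $X>p$ therefore has probability at most $1-\theta$. Thus

$$N\geqslant\theta L(x_1)>0,\qquad D\leqslant(1-\theta)L(x_3),$$

and (1) shows that (3) is a lower bound.

For $t\in(p,1]$, the prior $\theta\delta_{x_1}+(1-\theta)\delta_t$ is feasible, with $N=\theta L(x_1)$ and $D=(1-\theta)L(t)$. As $t\to x_3$, its posterior confidence tends to (3). $\square$

## Appendix B. Proof of Theorem 2

**Problem**: Find the infimum of the posterior confidence in $Y\leqslant p_B$, under (2) and (4).

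**Solution**: Expression (5), with the three-point prior of Theorem 2, if $m>0$. Otherwise, $0$.

*Proof.* Let $m>0$, and take any feasible prior. Note that $L$ is non-increasing in each argument, and that $X\geqslant p_l$ almost surely.

The events $X\leqslant\epsilon$ and $Y\leqslant X$ hold together with probability at least $1-(1-\theta)-(1-\phi)=m$. When they do, $Y\leqslant X\leqslant\epsilon\leqslant p_B$, so the claim is true and $L(X,Y)\geqslant L(\epsilon,\epsilon)$. Hence

$$N\geqslant mL(\epsilon,\epsilon)>0.$$

If the claim is false, then $Y>p_B$, and one of two cases occurs:

- $Y\leqslant X$. Then $X>p_B\geqslant\epsilon$, so this case has probability at most $1-\theta$, and $L(X,Y)\leqslant L(p_B,p_B)$.
- $Y>X$. This case has probability at most $1-\phi$, and $L(X,Y)\leqslant L(p_l,p_B)$.

Hence

$$D\leqslant(1-\theta)L(p_B,p_B)+(1-\phi)L(p_l,p_B),$$

and (1) shows that (5) is a lower bound.

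For $t\in(p_B,1)$, consider the prior

$$m\,\delta_{(\epsilon,\epsilon)}+(1-\theta)\,\delta_{(t,t)}+(1-\phi)\,\delta_{(p_l,t)}.$$

It is feasible, since $\Pr(X\leqslant\epsilon)=m+1-\phi=\theta$ and $\Pr(Y\leqslant X)=m+1-\theta=\phi$. It has $N=mL(\epsilon,\epsilon)$ and $D=(1-\theta)L(t,t)+(1-\phi)L(p_l,t)$. As $t\downarrow p_B$, its posterior confidence tends to (5).

Finally, let $m\leqslant0$, and choose $p_B<t<u<1$. The prior

$$\theta\,\delta_{(p_l,t)}+\phi\,\delta_{(t,t)}+(1-\theta-\phi)\,\delta_{(t,u)}$$

satisfies (2) and (4), and has $N=0<D$. So the infimum is $0$. $\square$
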